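# Model-free RL fine-tuning is harder than regression: sharp oracle inequalities for elliptic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study KL-regularized fine-tuning of a diffusion from sampled trajectories, with general value function approximation. Recent oracle inequalities suggest that ellipticity makes this problem as easy as regression. We show that, over long horizons, it does not. Let $R$ be the total running reward divided by the regularization parameter, and let $C$ be the coverage coefficient. If the drift can be evaluated, polynomially many trajectories suffice. If it cannot, the minimax sample complexity is $\exp(\Theta(\sqrt{R\log C}))$. The lower bound holds with identity noise, a bounded Lipschitz drift, a known running reward, and a class of two functions that contains the optimal value function. We also determine, up to constants in the exponents, the optimal trade-off between the approximation and statistical terms of a model-free oracle inequality.

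## 1 Introduction

Reward-guided fine-tuning steers a diffusion towards high reward while keeping it close, in KL divergence, to the original process. The same control problem arises in generative modelling and in path-integral control [Kap05]. Its value function is usually learned from a prescribed class $\mathcal F$.

In regression, the cost of working with such a class is described by an oracle inequality
$$\|\widehat v-v^*\|\le K_{\rm app}\inf_{v\in\mathcal F}\|v-v^*\|+K_{\rm stat}\sqrt{\frac{\log|\mathcal F|}{n}},\tag{1}$$
with moderate constants. Off-policy reinforcement learning (RL) has no such guarantee in general, even with good data coverage [FKSX22, JRSW24].

Mou [Mou25] proved an oracle inequality for diffusion fine-tuning with a known drift, and conjectured that the role of ellipticity extends to more general control problems. A model-free theory followed [Mou26], which proposes ellipticity as the property that makes RL no harder than supervised learning. However, the policy guarantee in [Mou25] has a constant that is exponential in the horizon. Plain importance weighting also succeeds at exponential cost. The comparison with regression therefore depends on the following question.

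> *If an elliptic diffusion covers its optimally fine-tuned version, how small can the constants in (1) be?*

We answer this in terms of the reward budget $R$ and the coverage coefficient $C$, both defined below.

- Without access to the drift, every method needs $\exp(\Omega(\sqrt{R\log C}))$ trajectories, even when $v^*\in\mathcal F$ and $|\mathcal F|=2$. With access to the drift, polynomially many suffice.
- A backward sequence of least-squares regressions matches this lower bound. Its analysis uses only the Markov property, so ellipticity does not improve the order of the exponent.
- The best constants in (1) satisfy $\log(CK_{\rm app})\cdot\log K_{\rm stat}\asymp R\log C$. In particular, a constant approximation factor requires $K_{\rm stat}\ge e^{\Omega(R)}$.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the main proofs, and Section 5 discusses limitations.

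**Notations:** We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\cdot|$ for the Euclidean or operator norm. The letters $c$ and $c'$ denote positive universal constants that may change between occurrences. The relations $\lesssim$ and $\asymp$ hide only such constants.

### 1.1 Related work

**Continuous-time RL:** The closest upper bounds are [Mou25, Mou26], which rest on coercivity of the Bellman operator in Sobolev norms. The first assumes known coefficients. The second treats a discounted problem with piecewise constant actions. Our lower bound contradicts neither. It shows that ellipticity, realizability and coverage cannot give polynomial constants for model-free fine-tuning.

**Lower bounds for offline RL:** Chen and Jiang [CJ19] asked whether realizability and concentrability suffice for offline RL. Xie and Jiang [XJ21] gave a positive answer under a stronger coverage condition, and Foster et al. [FKSX22] gave a negative answer in general. Jia et al. [JRSW24] obtained a superpolynomial lower bound for policy evaluation from trajectories in discrete MDPs.

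Our construction borrows three ideas from these lower bounds:

- hiding the dynamics behind random labels;
- letting an averaged model leave the data distribution while the true model stays inside it;
- separating informative transitions by long stretches of time.

A diffusion poses two further difficulties. The whole continuous path is observed, and the Bellman equation must hold exactly at every time and state. We handle both with mixtures of Doob transforms. The resulting bound covers policy optimization, and its exponents are sharp.

**Fitted value iteration:** Our estimator is multi-step fitted value iteration with importance weights, and both ingredients are standard [PSS00, MS08]. The new point is that its bias–variance trade-off is optimal among all methods. Optimal approximation factors for linear off-policy evaluation were studied in [AJS23].

## 2 Preliminaries

On a state space that is a product of lines and circles, consider
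$$dX_t=b_t(X_t)\,dt+\Lambda_t(X_t)^{1/2}dW_t,\qquad t\in[0,T],\quad X_0\sim p_0,$$
with $T\ge1$, path law $\mathbb P$, marginals $p_t$ and generator $\mathcal A_t$. The matrix $\Lambda$ is uniformly elliptic. Coefficients and rewards are bounded, have bounded spatial derivatives, and are piecewise continuous in time.

A policy $\pi$ adds $\pi_t$ to the drift and produces a path law $\mathbb P^\pi$. After dividing all rewards by the regularization parameter $\alpha$, the objective is
$$J(\pi)=\mathbb E^\pi\Big[y(X_T)+\int_0^Tr_t(X_t)\,dt\Big]-D_{\rm KL}(\mathbb P^\pi\|\mathbb P).$$
We say that the *reward budget* is at most $R$ if $|r_t(x)|\le\bar r(t)$ for a known function $\bar r$ with $\int_0^T\bar r\le R$. In the original units one may take $R=Tr_{\max}/\alpha$.

### 2.1 Hamilton–Jacobi–Bellman (HJB) equations

The HJB residual of a function $v$ is
$$\mathrm{Res}[v]=\partial_tv+\mathcal A_tv+\tfrac12|\Lambda^{1/2}\nabla v|^2+r .$$
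The optimal value function satisfies $\mathrm{Res}[v^*]=0$ and $v^*_T=y$. Its Cole–Hopf transform $f^*=e^{v^*}$ satisfies $f^*_s=Q_{s,t}f^*_t$, where
$$Q_{s,t}\varphi(x)=\mathbb E\big[e^{\int_s^tr}\varphi(X_t)\mid X_s=x\big].$$

A function $v$ induces the policy $\pi_v=\Lambda\nabla v$. By the Itô and Girsanov formulas, using $\pi_v$ on $[s,t]$ multiplies the path law by
$$\exp\Big(v_t(X_t)-v_s(X_s)+\int_s^t\big(r-\mathrm{Res}[v]\big)\Big).\tag{2}$$
The optimal policy is $\pi^*=\pi_{v^*}$, with path law $\mathbb P^*$ and transition kernels $P^*_{s,t}$. The Gibbs variational principle gives
$$J(\pi^*)-J(\pi)=D_{\rm KL}(\mathbb P^\pi\|\mathbb P^*).\tag{3}$$

### 2.2 Observational model

The learner sees $n$ independent uncontrolled paths and the exact rewards along them. It knows $\Lambda$, $p_0$, $\bar r$ and a finite class $\mathcal F$. We call it *model-free* if it has no other access to $b$.

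We measure the estimation and approximation errors by
$$\|h\|^2=\frac13\mathbb E\Big[h_0(X_0)^2+h_T(X_T)^2+\frac1T\int_0^Th_t(X_t)^2dt\Big],\qquad \varepsilon_{\rm app}=\min_{v\in\mathcal F}\sup_t\|v_t-v_t^*\|_{L^2(p_t)}.$$

### 2.3 Benchmark: oracle inequalities in regression problems

Suppose that the labels and all functions in a finite class $\mathcal G$ are bounded by $M$. Let $g^*$ be the regression function. The least-squares estimator from $m$ independent samples satisfies [GKKW02, Theorem 7.1]
$$\mathbb E\|\widehat g-g^*\|_{L^2}^2\le2\min_{g\in\mathcal G}\|g-g^*\|^2_{L^2}+\frac{cM^2\log(2|\mathcal G|)}{m}.\tag{4}$$

## 3 Main results

We use three assumptions.

> **(BC($B$))** $|v|\le B$ for all $v\in\mathcal F\cup\{v^*\}$.
>
> **(Reg($L$))** $|\Lambda^{1/2}\nabla v|\le L$ and $|\mathrm{Res}[v]|\le L$ for all $v\in\mathcal F\cup\{v^*\}$, where $L\geq1$.
>
> **(Cov($C$))** $p_sP^*_{s,t}\le Cp_t$ for all $0\le s\le t\le T$.

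The last is concentrability in the sense of [MS08], for the optimal policy. It constrains only the one-time marginals. The two path laws may still be exponentially far apart.

### 3.1 Estimation with a known drift

A learner that can evaluate $b$ can compute residuals, as in the deep Galerkin method [SS18]. For a uniform random time $\tau$, let
$$\mathcal L(v)=\mathbb E\big[(v_T-y)^2(X_T)+\mathrm{Res}[v](\tau,X_\tau)^2\big].$$

**Proposition 1.** *Under the three assumptions, the empirical minimizer $\widehat v$ of $\mathcal L$ over $\mathcal F$ satisfies*
$$\big(\mathbb E\|\widehat v-v^*\|^2\big)^{1/2}\le ce^{4B}\sqrt C\,T\Big\{\min_{v\in\mathcal F}\sqrt{\mathcal L(v)}+(B+L)\sqrt{\frac{\log(2|\mathcal F|)}n}\Big\}.$$

Appendix A gives the standard proof. The bound is polynomial in $T$ and $C$, and its first term vanishes when $v^*\in\mathcal F$.

### 3.2 Model-free estimation of the value function

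Fix an integer $H\ge1$. Choose $0=t_0<\dots<t_H=T$ so that $\bar r$ integrates to at most $R/H$ on each interval, and split the data into $H$ batches of size $\lfloor n/H\rfloor$. Each regression below uses a fresh batch.

1. Set $\widehat f_H=e^y$.
2. For $j=H-1,\dots,1$, regress $\exp(\int_{t_j}^{t_{j+1}}r)\,\widehat f_{j+1}(X_{t_{j+1}})$ on $X_{t_j}$ over $\{e^{v_{t_j}}:v\in\mathcal F\}$. Call the result $\widehat f_j$.
3. For each path in the last batch, draw $\tau$ from $\frac13(\delta_0+\delta_T+\mathrm{Unif}[0,T])$, and let $j\ge1$ be the least index with $t_j\ge\tau$. Regress $\exp(\int_\tau^{t_j}r)\,\widehat f_j(X_{t_j})$ on $(\tau,X_\tau)$ over $\{e^v:v\in\mathcal F\}$. Output the minimizer $\widehat v$.

**Theorem 1.** *Under (BC($B$)) and (Cov($C$)), with $K=3e^{2B}\sqrt C$,*
$$\big(\mathbb E\|\widehat v-v^*\|^2\big)^{1/2}\le cK^{H+1}\Big\{\varepsilon_{\rm app}+e^{R/H}\sqrt{\frac{H\log(2|\mathcal F|)}{n}}\Big\}.$$

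The proof is in Section 4.1. The theorem needs neither convexity nor Bellman completeness, and an infinite class can be replaced by a sup-norm net. Each projection onto $\mathcal F$ amplifies the error by $K$, while each window costs $e^{R/H}$ in noise.

### 3.3 A matching lower bound

The main result shows that no method avoids this trade-off.

**Theorem 2.** *There are universal constants $c_0\in(0,1)$ and $c_1>1$ with the following property. Let $k\ge1$, $H\ge c_1$ and $\ell\ge c_1(k+\log H)$ be integers. There are two finite families of instances in dimension $2k+4$ such that:*

- *all instances share a horizon $T\le(H\ell)^8$, an initial law, a running reward with budget at most $3H\ell$, and a class $\mathcal F$ of two functions;*
- *every instance has $\Lambda=I$ and $|b|,|\nabla b|,|r|\le1$, and satisfies (BC($2$)), (Reg($c_1$)) and (Cov($e^{c_1k}$));*
- *in the exact family, $v^*\in\mathcal F$;*
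- *in the approximate family, $y=0$ and $\varepsilon_{\rm app}\le e^{-c_0kH}/H$.*

*Suppose that $n\le e^{c_0\min(\ell,kH)}$ for the exact family, or $n\le e^{c_0\ell}$ for the approximate family. Then every model-free estimator $\widehat v$ and every model-free policy $\widehat\pi$ satisfy*
$$\max\ \Pr\big(\|\widehat v-v^*\|\ge c_0/H\big)\ge\tfrac13,\qquad\max\ \Pr\big(J(\pi^*)-J(\widehat\pi)\ge c_0/H^2\big)\ge\tfrac13,$$
*where the maxima are over that family.*

The proof is in Section 4.2. Taking $k=1$ and $\ell=H$ gives six-dimensional realizable problems whose ellipticity, regularity and coverage constants are all universal. Proposition 1 solves them with polynomially many paths. Without the drift they need $e^{c\sqrt R}$ paths, which is superpolynomial in $T$.

### 3.4 Sub-optimality gap guarantees and the optimal trade-off

**Proposition 2.** *Under the three assumptions, every $v\in\mathcal F$ satisfies*
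$$J(\pi^*)-J(\pi_v)\le ce^{5B}\sqrt C\,(LT)^3\,\|v-v^*\|^{1/2}.$$

Let $\mathcal P(R,C)$ be the set of instances with budget at most $R$, horizon at most $R^8$, $|\mathcal F|=2$, $\Lambda=I$ and $|b|,|\nabla b|,|r|\le1$ that satisfy (BC($2$)), (Reg($c_1$)) and (Cov($C$)).

**Corollary 1.** *Let $c_3\le\log C\le R/c_3$, where $c_3$ is a large universal constant.*

*(a) Let $n^*$ be the least sample size at which some model-free method finds, with probability at least $3/4$, a policy with gap at most $R^{-2}$ on every realizable instance in $\mathcal P(R,C)$. Then*
$$\log n^*\asymp\sqrt{R\log C}.$$

*(b) Suppose that a model-free estimator has root mean squared error at most $K_{\rm app}\varepsilon_{\rm app}+K_{\rm stat}/\sqrt n$ for all $n$ and all instances in $\mathcal P(R,C)$, where $K_{\rm app}\ge1$. Then*
$$\log K_{\rm stat}\gtrsim\sqrt{R\log C}\qquad\text{and}\qquad\log(CK_{\rm app})\cdot\log K_{\rm stat}\gtrsim R\log C.$$
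*Conversely, for each integer $1\le H\le\sqrt{R/\log C}$, Theorem 1 achieves $\log(CK_{\rm app})\lesssim H\log C$ and $\log K_{\rm stat}\lesssim R/H$.*

Proposition 2 is proved in Appendix A, and Corollary 1 in Section 4.3.

## 4 Proofs

### 4.1 Proof of Theorem 1

If $n<H$, any element of $\mathcal F$ satisfies the bound, so assume $n\ge H$. By (2), $Q_{s,t}\varphi=f_s^*\,P^*_{s,t}(\varphi/f^*_t)$. Jensen's inequality and coverage give
$$\|Q_{s,t}\varphi\|_{L^2(p_s)}\le e^{2B}\sqrt C\,\|\varphi\|_{L^2(p_t)}.\tag{5}$$

Let $e_j^2=\mathbb E\|\widehat f_j-f^*_{t_j}\|^2_{L^2(p_{t_j})}$, so that $e_H=0$. Given the earlier batches, the regression function at $t_j$ is $g_j=Q_{t_j,t_{j+1}}\widehat f_{j+1}$. The labels are bounded by $e^{B+R/H}$. The class contains a function within $e^B\varepsilon_{\rm app}+\|g_j-f^*_{t_j}\|_{L^2}$ of $g_j$.

Hence (4), (5) and Minkowski's inequality give
$$e_j\le(1+\sqrt2)e^{2B}\sqrt C\,e_{j+1}+\delta\le Ke_{j+1}+\delta,$$
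where
$$\delta=ce^B\Big\{\varepsilon_{\rm app}+e^{R/H}\sqrt{H\log(2|\mathcal F|)/n}\Big\}.$$
The same argument bounds the error of the last regression by $K\max_je_j+\delta\le K^H\delta$. Taking logarithms costs a factor $e^B$, and $e^{2B}\le K$. ∎

### 4.2 Proof of Theorem 2

We first describe the mechanism. In a *public* model, the optimal control pushes a counter $S$ into a region that the data rarely reach. The two candidates differ in their terminal reward on that region.

Each true model has an additional *secret* drift. It writes a message into a memory $M$, using a random key attached to an address $Z$. The optimal control shifts the address. The message is then read back and biases some coins $A$, which push the counter down. This restores coverage. In the data the address does not shift, and the read-back averages out over the keys.

Throughout this section, $c$ and $c'$ do not depend on $c_1$. We choose $c_1$ large, and then $c_0$ small. The symbol $\epsilon$ denotes any quantity of size at most $e^{-c'\ell}$. It absorbs factors $e^{ck}H^c$, because $\ell\ge c_1(k+\log H)$. Set
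$$\gamma=\tfrac1{400},\qquad\kappa=\tfrac{\gamma}{16},\qquad s_*=\tfrac14\gamma kH,\qquad\theta=c_2/H,\qquad N=\lceil e^\ell\rceil,$$
where $c_2$ is a small universal constant. We work with a constant diagonal $\Lambda$ and rescale it to $I$ at the end.

#### 4.2.1 The hard instances

**The public model.** The state is
$$x=(G,Z,M,A,S,\Xi)\in\mathbb T\times(\mathbb R/8N\mathbb Z)\times\mathbb T^k\times\mathbb T^k\times\mathbb R\times\mathbb T.$$
Initially the coordinates are independent and the periodic ones are uniform. The density of $S_0$ is proportional to $\min(e^{s/(kH)},e^{-\kappa s})$.

Let $T_1=H(\ell^3+3\ell+2)$ and $T=2T_1$. The diagonal entries of $\Lambda$ are $1$ for $G,A$, $\ell^{-2}$ for $Z,M$, and $1/T_1$ for $S,\Xi$. Let $\mu>0$ be the mean of $\cos g$ under the density proportional to $e^{2\cos g}$ on $\mathbb T$.

The interval $[0,T_1]$ is an idle period with no drift. It is followed by $H$ blocks, each with six phases.

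| Phase | Length | Public drift |
|---|---|---|
| write | $\ell^3$ | none |
| transport | $\ell$ | $b^Z=4\cos G/(\mu\ell)$ and $b^S=\gamma k\cos G/(\mu\ell)$ |
| read $+$ | $\ell$ | none |
| settle $+$ | $1$ | $b^S=\sum_i\cos A_i$ |
| read $-$ | $\ell$ | none |
| settle $-$ | $1$ | $b^S=\sum_i\cos A_i$ |

We call the last five phases the *active part* of a block. Write $\mathbb E^0$ for expectation under the public law. Under this law the periodic coordinates remain uniform.

**The gate.** Let $\eta(t)$ vanish outside the transport phases. In each such phase it rises linearly to $1$ during the first unit of time, stays there, and falls linearly to $0$ during the last unit. Put
$$w_t=\eta(t)\cos G,\qquad r^0=-\partial_tw-\tfrac12\partial_G^2w-\tfrac12(\partial_Gw)^2,\qquad\Gamma_{s,t}=e^{w_t(G_t)-w_s(G_s)+\int_s^tr^0}.$$
Then $|r^0|\le2$, and $\Gamma_{s,t}$ is the Girsanov density that adds the drift $-\eta\sin G$ to $G$. We call the public law with this added drift the *gated law*. Its generator is $\widetilde{\mathcal A}$ and its expectation is $\widetilde{\mathbb E}$.

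**The candidates and the reward.** Take a smooth $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le1$ that vanishes on $(-\infty,s_*]$ and equals $1$ on $[2s_*,\infty)$. Going backward in time, we construct $u^+$, $u^-$ and $\rho$ such that
$$(\partial_t+\widetilde{\mathcal A}_t+\rho_t)u^\pm_t=0,\qquad u_T^\pm=1\pm\theta\psi(S)\cos\Xi.\tag{6}$$

Outside the settle phases, set $\rho=0$ and solve (6). On a settle phase $[t_0,t_0+1]$ of sign $\sigma$, set
$$\bar u_t(x)=\widetilde{\mathbb E}[u^\sigma_{t_0+1}(X_{t_0+1})\mid X_t=x],\qquad u^\sigma_t=1+(t-t_0)(\bar u_t-1),\qquad\rho_t=\frac{1-\bar u_t}{u_t^\sigma}.$$
Then $u^\sigma$ solves (6) on this phase and $u^\sigma_{t_0}\equiv1$. Define $u^{-\sigma}$ on the phase by solving (6) with this $\rho$. Finally, put
$$r=r^0+\rho,\qquad v^\pm=w+\log u^\pm,\qquad\mathcal F=\{v^+,v^-\}.$$

**The secret drift.** Take a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. A *key* $\xi$ is an array of signs $\xi_{j,i,l}$, indexed by blocks $j$, by $i\le k$, and by $l\in\mathbb Z/8N\mathbb Z$. With $n_l=1+(l\bmod8)$, define
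$$F_{j,i}(z,m)=\sum_l\xi_{j,i,l}\,\chi(z-l)\cos(n_lm),$$
$$\Phi_j=\prod_{i=1}^k\Big(1+\tfrac14F_{j,i}(Z,M_i)\Big),\qquad\Psi_j=\prod_{i=1}^k\Big(1-\tfrac14\cos(A_i)\,F_{j,i}(Z-4,M_i)\Big).$$
Every factor lies in $[\frac12,\frac32]$. The function $\Phi_j$ has mean one in $M$, and $\Psi_j$ has mean one in $A$.

Model $(\sigma,\xi)$ adds a drift $\Lambda\nabla\log h_t$ in two phases of each block $j$:

- In the write phase, $h_t(x)$ is the public expectation of $\Phi_j$ at the end of the phase, given $X_t=x$.
- In the read-$\sigma$ phase, $h_t$ is defined in the same way from $\Psi_j$.

There is no secret drift in the other read phase. In the exact family the terminal reward is $y=\log u_T^\sigma$. In the approximate family it is $y=0$.

Each of these Doob transforms multiplies the public path law by the ratio of the final and initial values of $h$. Each $M_i$ during a write phase, and each $A_i$ during a read phase, accumulates variance $\ell$. Its final density is therefore $1+O(\epsilon)$ relative to the uniform law, so the initial value of $h$ is $1+O(\epsilon)$. Hence
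$$\frac{d\mathbb P^{\sigma,\xi}}{d\mathbb P^0}=(1+O(\epsilon))\prod_{j=1}^H\Phi_j\Psi_j,\tag{7}$$
where each factor is evaluated at the end of its phase. The same formula holds up to any time $t$, with $h_t(X_t)\in[e^{-ck},e^{ck}]$ as the factor for an unfinished phase.

#### 4.2.2 Key lemmas and completion of the proof

**Lemma 1 (realizability).** *The functions $u^\pm$ and $\rho$ depend on neither $(Z,M)$ nor the key. They satisfy $|\log u^\pm|\le6\theta$ and $|\rho|\le4\theta$. In model $(\sigma,\xi)$ we have $\mathrm{Res}[v^\sigma]=0$.*

**Lemma 2 (marginals).** *In every model $(\sigma,\xi)$:*

*(i) $\mathbb E[\Gamma_{s,t};X_t\in\cdot\,]\le e^{ck}p_t$ for all $s\le t$;*

*(ii) $Z_t$ has density at most $e^{ck}$ relative to the uniform law;*

*(iii) $\mathbb P(S_T>s_*)\le e^{-c'kH}$.*

**Lemma 3 (indistinguishability).** *Let $\overline{\mathbb P}^\sigma$ be the law of $n$ paths from model $(\sigma,\xi)$, averaged over a uniformly random key. If $n\le e^{c_0\ell}$, then $d_{\rm TV}(\overline{\mathbb P}^+,\overline{\mathbb P}^-)\le1/10$.*

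**Lemma 4 (separation).** *Let $\mathbb Q^\sigma$ be the law of the path on the idle period under $\pi_{v^\sigma}$. Then $\|v_0^+-v_0^-\|_{L^2(p_0)}\ge c'\theta$ and $d_{\rm TV}(\mathbb Q^+,\mathbb Q^-)\ge c'\theta$.*

We now deduce the theorem from these lemmas.

*Approximation error.* The reward budget is at most $2H\ell+8\theta H\le3H\ell$. In the exact family, Lemma 1 gives $v^*=v^\sigma$. The weight (2) of $\pi_{v^\sigma}$ equals
$$\Gamma_{s,t}\,e^{\int_s^t\rho}\,u^\sigma_t/u^\sigma_s\le c\,\Gamma_{s,t}.\tag{8}$$
In the approximate family, $e^{v^*_t-v_t^\sigma}$ is the conditional mean of $1/u_T^\sigma$ under $\pi_{v^\sigma}$. Therefore
$$|v^*_t-v^\sigma_t|\le c\theta\,\mathbb P^{\pi_{v^\sigma}}(S_T>s_*\mid X_t).$$
By (8) and Lemma 2(i) and (iii), the squared $L^2(p_t)$ norm of the right side is at most $c\theta^2e^{ck-c'kH}$. Since $H\ge c_1$, we obtain $\varepsilon_{\rm app}\le\theta e^{-c'kH}$.

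The optimal law on the idle period has density $e^{v^*_{T_1}-v^*_0}$ relative to the public law. It is thus within $c\theta e^{-c'kH}$ of $\mathbb Q^\sigma$ in total variation.

*Boundedness and coverage.* In both families $|v^\pm|,|v^*|\le2$, and the optimal weight is at most $c\Gamma_{s,t}$. Lemma 2(i) then gives (Cov($e^{c_1k}$)).

*Rescaling.* Replace $(t,x)$ by $(\lambda^2t,\lambda\Lambda^{-1/2}x)$ and divide the running rewards by $\lambda^2$, where $\lambda=ck\sqrt{T_1}$. The noise covariance becomes $I$. The budget, coverage coefficient, objective and error norms do not change. The new horizon is $2\lambda^2T_1\le(H\ell)^8$.

Each $h_t$ is a Gaussian convolution of $\Phi_j$ or $\Psi_j$. So, before rescaling, $|\nabla\log h_t|\le ck$ and $|\nabla^2\log h_t|\le ck^2$. The public drift and its gradient are at most $ck$. After rescaling, the public, secret and gate drifts and their gradients are therefore each at most $1/2$.

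*Regularity.* Let $\varphi$ have bounded spatial derivatives and solve $\partial_t\varphi+\frac12\Delta\varphi+\beta\cdot\nabla\varphi+g=0$ with $|\beta|\le2$. Then
$$\|\nabla\varphi\|_\infty\le c\big(\|\varphi\|_\infty+\|g\|_\infty+\|\nabla\varphi_T\|_\infty\big).$$
Indeed, the heat semigroup at time $s$ has gradient bound $s^{-1/2}$ on $L^\infty$. Apply Duhamel's formula over a time $\min(\frac1{64},T-t)$. The drift term contributes at most $\frac12\|\nabla\varphi\|_\infty$, which is absorbed on the left.

Applying this to $u^\pm-1$ and to $f^*$ gives $|\nabla u^\pm|\le c\theta$ and $|\nabla v^*|\le c$. Both candidates have zero residual in the public model. In a true model, the residual of $v^{-\sigma}$ is therefore the inner product of the secret drift with $\nabla\log u^{-\sigma}$, which is at most $c\theta$ in size. This proves (Reg($c_1$)).

*Testing.* Draw $\sigma$ and $\xi$ uniformly. The running reward is a known function, and the terminal reward vanishes unless $S_T>s_*$. By Lemmas 3 and 2(iii), under the stated bounds on $n$, the laws of the data given $\sigma=+$ and $\sigma=-$ are within $1/5$ in total variation. Every test of $\sigma$ therefore errs with probability at least $2/5$.

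Given $\widehat v$, guess the sign for which $v^\sigma_0$ is closer to $\widehat v_0$ in $L^2(p_0)$. By Lemma 4 and the bound on $\varepsilon_{\rm app}$, a wrong guess implies $\|\widehat v-v^*\|\ge c'\theta$.

A policy $\widehat\pi$ induces the same law on the idle period in every model. Guess the sign for which $\mathbb Q^\sigma$ is closer to this law. A wrong guess implies $d_{\rm TV}(\mathbb P^{\widehat\pi},\mathbb P^*)\ge c'\theta$. By (3) and Pinsker's inequality, the gap is then at least $c'\theta^2$. ∎

#### 4.2.3 Proof of Lemma 1

Under the gated law, $(G,A,S,\Xi)$ evolves autonomously. This gives the first claim.

By (6) and the Feynman–Kac formula, $u^-_t/u^+_t$ is a weighted average of $u^-_T/u^+_T$. Hence $|\log(u^-/u^+)|\le3\theta$. At the start of each settle phase one of the two functions equals $1$, so both satisfy $|\log u^\pm|\le3\theta$ there.

This bound also holds at $T$, and it propagates backward through phases with $\rho=0$. It therefore holds at the end of every settle phase. Inside a settle phase of sign $\sigma$ we get $|\log\bar u|,|\log u^\sigma|\le3\theta$. It follows that $|\log u^{-\sigma}|\le6\theta$ and $|\rho|\le4\theta$.

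Let $\mathcal A^0$ be the public generator. The definition of $r^0$ gives
$$(\partial_t+\mathcal A^0+r)(e^wu^\pm)=e^w(\partial_t+\widetilde{\mathcal A}+\rho)u^\pm=0.$$
So both candidates have zero residual in the public model. In write phases the secret drift acts only on $(Z,M)$, on which $v^\sigma$ does not depend. In read-$\sigma$ phases we have $w=0$ and $u^\sigma\equiv1$, so $\nabla v^\sigma=0$. The secret drift therefore leaves $\mathrm{Res}[v^\sigma]$ unchanged. ∎

#### 4.2.4 Estimates for one block

Fix a block and drop its index. Put
$$\Theta=\frac1{\mu\ell}\int_{\rm transport}\cos G\,dt,\qquad d_i=\int_{\text{both settle phases}}\cos A_i\,dt.$$
The integrated drift of $S$ over the block is $D=\gamma k\Theta+\sum_id_i$, and $|D|\le ck$. Let $\Delta^\sigma$ be the increment of $Z$ from the end of the write phase to the end of the read-$\sigma$ phase.

From any starting state, with probability $1-\epsilon$,
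$$\begin{aligned}&|\Theta|\le\tfrac1{32}\ \text{ and }\ |\Delta^\pm|\le\tfrac14&&\text{under the public law},\\&|\Theta-1|\le\tfrac1{32}\ \text{ and }\ |\Delta^\pm-4|\le\tfrac14&&\text{under the gated law}.\end{aligned}\tag{9}$$

To see this, discard the first and last time units of the transport phase. On the rest, $G$ is a fixed elliptic diffusion on the circle, and the stationary mean of $\cos G$ is $0$ or $\mu$. Apply Itô's formula to the smooth solution of the Poisson equation for $\cos G$. The integral of $\cos G$ equals $\ell$ times its stationary mean, plus $O(1)$, plus a martingale with quadratic variation at most $c\ell$. This gives the bounds on $\Theta$. Finally, $\Delta^\pm-4\Theta$ is a centered Gaussian with variance at most $4/\ell$.

**Lemma 5.** *Run the active part of one block under the public dynamics, with $(G,M,A)$ initially uniform. Determine $Z$ from its increments and an arbitrary prescribed final value. Let $\nu$ be the law of $D$, and let $\Gamma$ be the gate weight of the block. Then $\nu$ is symmetric, and for all $(\sigma,\xi)$:*

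*(a) $|\mathbb E^0[\Phi\Psi\varphi(D)]-\nu(\varphi)|\le\epsilon\|\varphi\|_\infty$ for every bounded $\varphi$;*

*(b) $\mathbb E^0[\Phi\Psi\Gamma]=1$ and $\mathbb E^0[\Phi\Psi\Gamma e^{\kappa D}]\le1$;*

*(c) $\mathbb E^0[e^{\kappa D/2}]\le e^{\kappa\gamma k/16}$.*

*Proof.* Symmetry follows by shifting $G$ and every $A_i$ by $\pi$.

Condition on the path of $(G,Z)$. The $k$ pairs $(M_i,A_i)$ are then independent. Let $z$ be the address at the end of the write phase, and put $z'=z+\Delta^\sigma-4$. Let $\varsigma^2\le4/\ell$ be the variance that $M_i$ accumulates between writing and reading. Integrating out $M_i$ turns the $i$-th factor of $\Phi\Psi$ into $1-\beta_i\cos A_i$, where
$$\beta_i=\frac1{32}\sum_{l\equiv l'\ (\mathrm{mod}\ 8)}\xi_{i,l}\,\xi_{i,l'}\,\chi(z-l)\,\chi(z'-l')\,e^{-n_l^2\varsigma^2/2}.$$
Since $A_i$ is uniform, $\Phi\Psi$ has conditional mean one. This proves the equality in (b).

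Suppose that $|\Delta^\sigma|\le\frac14$. A nonzero term would need $0<l-l'<8$, so every $\beta_i$ vanishes. Together with (9), this proves (a).

Suppose that $|\Delta^\sigma-4|\le\frac14$. Only terms with $l=l'$ remain, and they are nonnegative. For the integer nearest to $z$, both cutoffs equal $1$. Hence $\beta_i\ge\frac1{64}$.

The stationary covariance of $\cos A_i$ at lag $u$ is $\frac12e^{-u/2}$. Under the weight $1-\beta_i\cos A_i$, the mean of $d_i$ is therefore at most
$$-\frac{\beta_i}2\int_0^1e^{-u/2}du\le-\frac1{192}.$$
Since $|d_i|\le2$, Hoeffding's lemma applies. On the second event in (9), the conditional mean of $\Phi\Psi e^{\kappa D}$ is at most
$$\exp\Big(\kappa k\big(\tfrac{33}{32}\gamma-\tfrac1{192}+2\kappa\big)\Big)\le e^{-\kappa\gamma k/2}.$$
Under the weight $\Gamma$, the complementary event contributes $O(\epsilon)$. This proves (b).

For (c), Hoeffding's lemma and (9) give the bound $(1+O(\epsilon))\exp\big(\frac{\kappa k}2(\frac\gamma{32}+\kappa)\big)\le e^{\kappa\gamma k/16}$. ∎

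#### 4.2.5 Proof of Lemma 2

Fix $s\le t$. All densities below are relative to Lebesgue measure in $S$ and the uniform law in the periodic coordinates.

Let $\phi$ be the density of $S_0$ plus the noise added to $S$ up to time $t$, and set $\phi_m=\phi*\nu^{*m}$. The logarithmic derivative of the initial density lies in $[-\kappa,1/(kH)]$, and convolution preserves this property. Thus, for $|x|\le ckH$,
$$c'e^{-\kappa x_-}\le\frac{\phi_m(S-x)}{\phi_m(S)}\le ce^{\kappa x_+}.\tag{10}$$
A sum of independent samples from $\nu$ is nonnegative with probability at least $1/2$. Hence
$$\phi_m\ge c'\phi_{m'}\qquad\text{for }m'\le m\le H.\tag{11}$$

Let $q_{s,t}$ be the density of $\mathbb E[\Gamma_{s,t};X_t\in\cdot\,]$, so that $q_{t,t}=p_t$. Let $\mathsf L_t$ be the likelihood ratio (7) up to time $t$, and let $D_{[0,t]}$ be the integrated drift of $S$. None of $\mathsf L_t$, $\Gamma_{s,t}$ and $D_{[0,t]}$ involves $S$. Therefore
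$$q_{s,t}(x)=\mathbb E^0\big[\mathsf L_t\,\Gamma_{s,t}\,\phi(S-D_{[0,t]})\ \big|\ \text{the periodic coordinates of }X_t\text{ are those of }x\big].$$
The initial address $Z_0$ is uniform and independent of everything else. Conditioning on $Z_t$ thus only fixes the endpoint from which the path of $Z$ is reconstructed.

Let $j_s$ and $j_t$ be the blocks containing $s$ and $t$, with the idle period numbered $0$. Call the first $m=(j_t-2)_+$ blocks *early*. The *final stretch* runs from the start of the active part of block $j_t-1$ to time $t$. If $m=0$, it is all of $[0,t]$.

The early active parts and the final stretch are separated by write phases. Across each of these, the transition density of $(G,M,A)$ is $1+O(\epsilon)$. At the cost of a factor $1+O(\epsilon)$, we may treat the paths of $(G,M,A)$ on these pieces as independent and stationary.

We integrate out the early blocks **in chronological order**, conditioning on all later pieces and all later noise in $Z$. This fixes the final address of the current block, so Lemma 5 applies.

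*The density $p_t$.* On the range of one block's displacement, each function $x\mapsto\phi_j(S'-x)$ varies by a factor of at most $e^{ck}$. By Lemma 5(a), integrating out one block therefore replaces $\phi_j$ by $(1+O(\epsilon))\phi_{j+1}$. The likelihood factors and the displacement of the final stretch change the result by a factor of at most $e^{ck}$. Thus
$$e^{-ck}\phi_m(S)\le p_t(x)\le e^{ck}\phi_m(S).\tag{12}$$

Integrating (12) gives (ii). For (iii), use (12), Lemma 5(c), and the bound $\int e^{\kappa x/2}\phi(x)dx\le c$. They give
$$\mathbb P(S_T>s_*)\le e^{ck}\,e^{\kappa\gamma kH/16-\kappa\gamma kH/8}\le e^{-c'kH}.$$

*The density $q_{s,t}$.* Let $m'$ be the number of early blocks before block $j_s$, and let $D'$ be their total displacement. Let $D''$ be the total displacement of the early blocks after block $j_s$. By (10),
$$\phi(S-D_{[0,t]})\le e^{ck}\,\phi(S-D')\,(1+e^{\kappa D''}).$$
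The pieces now contribute as follows.

1. The first $m'$ blocks give $(1+O(\epsilon))\phi_{m'}(S)$, as above.
2. Block $j_s$, if it is early, gives at most $e^{ck}$, since its gate weight has mean one.
3. By Lemma 5(b), the remaining early blocks give at most $1$ for each of the two terms $1$ and $e^{\kappa D''}$.
4. The final stretch gives at most $e^{ck}$ times the conditional mean of its gate weight given $G_t$.

The last conditional mean is at most $c$. Indeed, the gate weight over the last unit of time is bounded, the earlier weight has mean one, and the heat kernel on $\mathbb T$ at time $1$ is bounded.

Hence $q_{s,t}(x)\le e^{ck}\phi_{m'}(S)$. Combining this with (11) and (12) proves (i). ∎

#### 4.2.6 Proof of Lemma 3

Let $\mathcal E$ be the event that, in every block:

- each of the $n$ paths has $|\Delta^\pm|\le\frac14$;
- at the end of the write phase, the addresses of distinct paths are more than $8$ apart.

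Fix $(\sigma,\xi)$. Given the state at the start of an active part, the law of that part has density at most $e^{ck}$ relative to the public law. By (9), the first requirement fails with probability $O(n\epsilon)$. The paths are independent, so Lemma 2(ii) shows that the second fails with probability at most $cn^2He^{ck}/N$. Thus $\overline{\mathbb P}^\sigma(\mathcal E^c)=O(n^2\epsilon)$.

Now fix $n$ paths in $\mathcal E$. If a path has write address $z$ in block $j$, its factor $\Phi_j$ uses only signs with $l\in(z-1,z+1)$. Its factor $\Psi_j$ uses only signs with $l\in(z-6,z-2)$. Consequently, each of the $nHk$ read factors is affine in signs that appear in no other factor. It has mean one over those signs.

By (7), on $\mathcal E$ the density of $\overline{\mathbb P}^\sigma$ relative to the public law is
$$(1+O(n\epsilon))\ \mathbb E_\xi\prod_{\rm paths}\prod_{j=1}^H\Phi_j.$$
The expectation does not depend on $\sigma$. The total variation distance is therefore $O(n^2\epsilon)$, which is at most $1/10$ for small $c_0$. ∎

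#### 4.2.7 Proof of Lemma 4

Start the gated process at a time $t\le T_1$, from a state with $S\ge-s_*$. By (9), with probability $1-O(\epsilon)$ the transport phases add at least $\frac{31}8s_*$ to $S$.

The settle displacements and the noise in $S$ have total second moment at most $ckH$. This follows from the approximate independence of blocks used in Section 4.2.5. By Chebyshev's inequality, their sum exceeds $s_*/2$ in size with probability at most $c/(kH)$. Hence $\widetilde{\mathbb E}\,\psi(S_T)\ge0.99$.

Put $\Upsilon=u^-/u^+$. By (6), $\Upsilon_t$ is the gated expectation of $\Upsilon_T$ under the weight $e^{\int_t^T\rho}u^+_T/u^+_t$. This weight has mean one and equals $1+O(\theta H)$. Also
$$\Upsilon_T=1-2\theta\psi(S)\cos\Xi+O(\theta^2),$$
and $\Xi$ is independent of $S$ under the gated law. For small $c_2=\theta H$, it follows that
$$\Big|\Upsilon_t-1+2\theta e^{-(T-t)/(2T_1)}\cos\Xi\Big|\le\frac\theta{10}\qquad\text{for }t\le T_1,\ S\ge-s_*.\tag{13}$$

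The event $\{S_0\ge-s_*/2\}$ has probability at least $c'$. If also $\cos\Xi_0\ge\frac12$, then (13) gives $|\Upsilon_0-1|\ge\theta/4$. This proves the first claim.

Given any initial state with $S_0\ge-s_*/2$, each of the two events
$$\{S_{T_1}\ge-s_*,\ \pm\cos\Xi_{T_1}\ge\tfrac12\}$$
has probability at least $c'$. By (13), $\Upsilon_{T_1}\le1-\theta/2$ on one of them and $\Upsilon_{T_1}\ge1+\theta/2$ on the other. Therefore
$$d_{\rm TV}(\mathbb Q^+,\mathbb Q^-)=\frac12\,\mathbb E^0\Big[\frac{u^+_{T_1}}{u^+_0}\Big|\frac{\Upsilon_{T_1}}{\Upsilon_0}-1\Big|\Big]\ge c'\theta.\qquad∎$$

### 4.3 Proof of Corollary 1

The converse in (b) follows directly from Theorem 1. For the upper bound in (a), take $H=\lfloor\sqrt{R/\log C}\rfloor$ in Theorem 1, and apply Markov's inequality and Proposition 2. Polynomial factors in $R$ and $C$ are absorbed in the exponent.

For the lower bounds, apply Theorem 2 with $k=\lfloor(\log C)/c_1\rfloor$ and $H=\lfloor R/(3\ell)\rfloor$.

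First take $\ell=\lceil\sqrt{Rk}\rceil$. The conditions of the theorem hold when $c_3$ is large, and $\min(\ell,kH)\asymp\sqrt{R\log C}$. The exact family then gives the lower bound in (a) and the first bound in (b).

Next take $n=\lceil K_{\rm stat}^2R^4\rceil$ and $\ell=\lceil c\log K_{\rm stat}\rceil$. By the bound just proved, a large universal $c$ ensures that $n\le e^{c_0\ell}$ and $\ell\ge c_1(k+\log R)$.

If $H<c_1$, then $\log K_{\rm stat}\gtrsim R$, and the second bound in (b) follows. Otherwise the approximate family gives
$$\frac{c_0}{2H}\le K_{\rm app}\frac{e^{-c_0kH}}H+\frac1{R^2}.$$
Hence $\log(CK_{\rm app})\ge c_0kH\gtrsim R\log C/\log K_{\rm stat}$. ∎

## 5 Discussion

Under realizability and coverage, fine-tuning a diffusion has polynomial sample complexity when the drift can be evaluated. From trajectories alone, the complexity is $\exp(\Theta(\sqrt{R\log C}))$, and multi-step regression attains it. For long horizons, access to the pre-trained model is therefore a resource that ellipticity cannot replace.

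The results have three limitations.

- The learner is passive, and coverage is assumed only for the optimal policy. We do not treat online interaction, or coverage of every bounded control.
- The address coordinate lives on an exponentially long circle. The theorem says nothing about small state spaces, where the drift can be estimated directly.
- The bounds are sharp in the reward budget $R$, at inverse-polynomial accuracy. The horizon of the hard instances is a fixed power of $R$. The sharp exponent in $T$ under a unit drift bound, and the complexity at constant accuracy, remain open.

## A Proof of auxiliary results

Fix $v\in\mathcal F$, and put $h=v-v^*$ and $U_t=e^{h_t(X_t)}$. Under $\mathbb P^*$, with Brownian motion $W^*$, Itô's formula gives
$$dU_t=U_t\,\mathrm{Res}[v]\,dt+U_t\,\nabla h^\top\Lambda^{1/2}dW^*_t.\tag{14}$$
By (BC($B$)), we have $e^{-2B}\le U\le e^{2B}$ and $e^{-2B}|h|\le|U-1|\le e^{2B}|h|$.

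### A.1 Proof of Proposition 1

By (14),
$$U_t-1=\mathbb E^*\Big[U_T-1-\int_t^TU_s\,\mathrm{Res}[v]\,ds\ \Big|\ X_t\Big].$$
Jensen's inequality and coverage give
$$\|h_t\|_{L^2(p_t)}\le e^{4B}\sqrt C\Big(\|h_T\|_{L^2(p_T)}+\int_t^T\|\mathrm{Res}[v](s,\cdot)\|_{L^2(p_s)}ds\Big)\le2e^{4B}\sqrt C\,T\sqrt{\mathcal L(v)}.$$
Now apply (4), with zero labels, to the functions $\big((v_T-y)^2+\mathrm{Res}[v]^2\big)^{1/2}$, which are bounded by $2B+L$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal D=\mathbb E^*\int_0^T|\Lambda^{1/2}\nabla h|^2dt$. Apply Itô's formula to $(U_t-1)^2$, using (14), and then use coverage. This gives
$$\mathcal D\le e^{8B}C\,\mathbb E\Big[h_T(X_T)^2+2L\int_0^T|h_t(X_t)|\,dt\Big]\le ce^{8B}C(B+LT)\,\|h\|.$$

By Girsanov's theorem, $D_{\rm KL}(\mathbb P^*\|\mathbb P^{\pi_v})=\mathcal D/2$. So the two laws are within $\sqrt{\mathcal D}/2$ in total variation.

By (3), the gap is the $\mathbb P^{\pi_v}$-expectation of $\frac12\int_0^T|\Lambda^{1/2}\nabla h|^2dt$, a variable with values in $[0,2L^2T]$. The gap is therefore at most
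$$\mathcal D/2+L^2T\sqrt{\mathcal D}\le2L^2T\sqrt{\mathcal D}.$$
Substituting the bound on $\mathcal D$ completes the proof. ∎
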